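# A Short Convergence Proof and a Corrected Error Bound for Variance-Reduced Hard Thresholding

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained convergence proof for SCSG-HT, the hard thresholding method of Liang, Tong, Zhu, and Bi (2020). It consists of one elementary lemma and one scalar recursion. Their main theorem is false as printed, so it cannot be proved at full strength: a quadratic example violates its noise coefficient, and three hypotheses are missing. We prove a corrected theorem whose contraction factor is at least as good as the published one, and we justify each change by a counterexample. The corrected noise coefficient is optimal up to a constant factor for long epochs and for epochs of bounded mean length.

## Introduction

Our subject is the sparse finite-sum problem

$$\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{z=1}^n f_z(x)\quad\text{subject to}\quad\|x\|_0\le k. \tag{1}$$

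Liang et al. (2020), cited below as LTZB, solve it by combining hard thresholding (HT) with stochastically controlled stochastic gradients (SCSG). Each epoch estimates the gradient from a batch of size $B$. It then takes, on average, $m=B/b$ thresholded steps with step size $\eta$ and mini-batch size $b$.

To state their theorem, let $\rho$ and $L$ be the restricted convexity and smoothness constants of $f$, let $\kappa=L/\rho$, and let $\sigma^2$ bound the gradient variance. For a target $x^*$ with $k^*=\|x^*\|_0<k$, put

$$\alpha=\frac{2\sqrt{k^*}}{\sqrt{k-k^*}},\qquad \sigma_B^2=\frac{\mathbb I(B<n)}{B}\sigma^2,\qquad M_j=E\|\tilde x^{(j)}-x^*\|^2,$$

where $\tilde x^{(j)}$ is the output after $j$ epochs. Let $G$ be the norm of $\nabla f(x^*)$ restricted to $\operatorname{supp}(x^*)$ together with its $2k$ entries of largest magnitude.

**Published claim** (LTZB, Theorem 1). *If $x^*$ solves (1), Assumption 1 below holds, $\eta\le\frac1{32L\kappa}$ and $\alpha\le\min\{\frac1m,\frac1{64\kappa^2-1}\}$, then geometric epoch lengths give*

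$$M_j\le\theta^jM_0+2\gamma G^2+\gamma\sigma_B^2, \tag{2}$$

*where*

$$\theta=1-\frac{\eta\big(\rho/2-(2\rho L+14L^2)\eta\big)}{\beta},\qquad \beta=\frac{1/m-\alpha}{1+\alpha}+\eta(\rho-2\rho L\eta-4L^2\eta),\qquad \gamma=\frac{4\eta^2}{(1-\theta)\beta}.$$

This paper makes three **main contributions**.

- **A simpler proof.** We track only squared distances, and we prove the thresholding estimate that we use. Table 1 compares the two arguments.
- **A corrected theorem.** We assume additionally that the individual losses are smooth, the starting point is feasible, and $\eta\ge\alpha/\rho$. The last condition follows from the published hypotheses when $\eta=1/(32L\kappa)$. We then obtain (2) with a corrected coefficient of $\sigma_B^2$, and exactly as printed when $B=n$.
- **Necessity of the changes.** Inequality (2) fails even under all three added hypotheses. If any one of them is dropped, it also fails for $B=n$.

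*Table 1: Ingredients of the two arguments.*

| Task | LTZB's proof outline | This paper |
|---|---|---|
| Thresholding | Imported lemma and an auxiliary iterate on a changing support | One lemma, proved here, and a fixed norm |
| Size of the update | Six-term bound mixing objective values, gradients and distances | Triangle inequality |
| From steps to epochs | Geometric identity, then conversion to distances | Scalar recursion (the identity is needed only to refine the residual) |
| Epoch lengths covered | Geometric | Geometric or fixed |

## Related Work

**Thresholding inequalities.** LTZB use the estimate $\|\mathcal H_k(y)-x^*\|^2\le(1+\alpha)\|y-x^*\|^2$ of Li et al. (2016). Liu and Barber (2020) instead compute the relative concavity of hard thresholding, and de Vazelhes, Yuan, and Gu (2025) recast it as a three-point inequality to simplify the analysis of other HT methods. Our Lemma 2 is their inequality with a slightly weaker constant. Liu and Barber also obtain lower bounds from spurious fixed points, as our Example 2 does.

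**Distance recursions for SVRG.** Tan et al. (2016) analyze the last iterate of the stochastic variance reduced gradient method (Johnson and Zhang 2013) by unrolling a recursion for squared distances. We follow their pattern, adding thresholding and an inexact snapshot gradient.

**The bias in SCSG.** Geometric epochs come from Lei and Jordan (2017). Footnote 18 of their revised arXiv text corrects an earlier proof that had treated the update as unbiased, and a similar oversight underlies (2). Applying the geometric identity to the bias term, as we do for Theorem 1(b), is an idea of Lei et al. (2017). We know of no earlier correction of (2).

## Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $[x]_i$ for a coordinate, $e_i$ for a standard basis vector, and $\pi_S$ for restriction to the coordinates in $S$. The average of $f_z$ over $z\in I$ is $f_I$. The operator $\mathcal H_k$ keeps $k$ entries of largest magnitude, with any fixed rule for ties.

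Define the norm $|w|_{2k}=\max_{|S|\le2k}\|\pi_Sw\|$. Then $|\nabla f(x^*)|_{2k}\le G$, and

$$|w|_{2k}\le\min\{\|w\|,\sqrt2\,\|\mathcal H_k(w)\|\},\qquad |\langle w,u\rangle|\le|w|_{2k}\|u\|\quad\text{if }\|u\|_0\le2k.$$

**Definition 1.** *A variable $N$ is geometric with mean $m$ if $P(N=t)=\frac1{m+1}\big(\frac m{m+1}\big)^t$ for $t=0,1,\dots$*

For $0\le a\le1$ and any bounded real sequence $(D_t)$,

$$E(1-a)^N=\frac1{1+ma},\qquad ED_N-D_0=m\,E[D_{N+1}-D_N]. \tag{3}$$

The first formula sums a geometric series. The second rearranges $(m+1)ED_N=D_0+mED_{N+1}$, which is an index shift.

**Definition 2.** *An incremental first-order oracle (IFO) call evaluates one $f_z$ and its gradient at one point.*

## The SCSG-HT Method

Algorithm 1 is LTZB's method with constant batch sizes. All random draws are independent, and Option II assumes that $m$ is an integer.

> **Algorithm 1: SCSG-HT.** Given $\tilde x^{(0)}$, repeat for $j=0,1,\dots$
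>
> 1. Set $x_0=\tilde x^{(j)}$. Draw a uniform $B$-element set $I\subseteq\{1,\dots,n\}$ and set $\mu=\nabla f_I(x_0)$.
> 2. Draw $N$ geometric with mean $m$ (Option I), or set $N=m$ (Option II).
> 3. For $0\le t<N$, draw a uniform mini-batch $I_t\subseteq\{1,\dots,n\}$ of size $b$ and set
> $$v_t=\nabla f_{I_t}(x_t)-\nabla f_{I_t}(x_0)+\mu,\qquad x_{t+1}=\mathcal H_k(x_t-\eta v_t).$$
> 4. Set $\tilde x^{(j+1)}=x_N$.

In the analysis we let step 3 run forever, so that $N$ is independent of the whole sequence $(x_t)$.

## Theoretical Analysis

Let $s=2k+k^*$, and let every $f_z$ be differentiable. The first assumption is that of LTZB.

**Assumption 1.** *There are $0<\rho\le L$ such that, whenever $\|x-y\|_0\le s$,*

$$\frac\rho2\|x-y\|^2\le f(x)-f(y)-\langle\nabla f(y),x-y\rangle\le\frac L2\|x-y\|^2.$$

*Moreover, $\frac1n\sum_z\|\nabla f_z(x)-\nabla f(x)\|^2\le\sigma^2$ for all $x$.*

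**Assumption 2.** *For every $z$ and every $k$-sparse $x$,*

$$\|\mathcal H_k(\nabla f_z(x)-\nabla f_z(x^*))\|\le L\|x-x^*\|.$$

Assumption 2 holds in the usual setting where each $f_z$ is convex and satisfies the quadratic upper bound of Assumption 1. To see this, restrict $f_z$ to the at most $s$ coordinates used by $x$, by $x^*$, or selected by $\mathcal H_k$. A convex function with this upper bound has an $L$-Lipschitz gradient (Nesterov 2004, Theorem 2.1.5).

**Theorem 1.** *Let $x^*$ be any vector with $k^*<k$, and let Assumptions 1 and 2 hold. Suppose that $\tilde x^{(0)}$ is $k$-sparse, $M_0<\infty$, and $\eta>0$ satisfies*

$$\frac\alpha\rho\le\eta\le\frac1{32L\kappa}.$$

*Then, for every $j\ge0$,*

$$M_j\le\theta_0^{\,j}M_0+\Phi,\qquad\theta_0=\frac{1+17m\eta^2L^2}{1+m\eta\rho}<1,$$

*where we may take*

*(a) $\Phi=9(G+\sigma_B)^2/\rho^2$, under either option;*

*(b) $\Phi=9(m+1)^2\eta\,\sigma_B^2/\rho$, under Option I when $\nabla f(x^*)=0$.*

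**Remark 1.** If $x^*$ solves (1) and $k^*<k$, then every point $x^*+te_i$ is feasible, so $\nabla f(x^*)=0$. Thus $G=0$ in the published claim, and both parts apply. Part (b) keeps the published feature that the residual is proportional to $\eta$. Part (a) also covers targets with nonzero gradient, such as a best $k^*$-sparse solution.

**Corollary 1.1.** *Under the hypotheses of both the published claim and Theorem 1, we have $\theta_0\le\theta$ and*

$$M_j\le\theta^jM_0+\Gamma\sigma_B^2,\qquad \Gamma=\frac9{\rho^2}\min\{1,(m+1)^2\eta\rho\}\le\frac98(m+1)^2\gamma.$$

*In particular, (2) holds as printed if $B=n$, $\sigma=0$, or $\Gamma\le\gamma$.*

The cost can still be bounded independently of the sample size.

**Corollary 1.2.** *In Theorem 1, let $0<\epsilon\le M_0$ and take $\eta=\frac1{32L\kappa}$, $b=1$ and $B=\min\{n,1+\lfloor36\sigma^2/(\rho^2\epsilon)\rfloor\}$. The expected number of IFO calls needed to reach $M_j\le\epsilon+18G^2/\rho^2$ is*

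$$O\Big(\Big(\min\Big\{n,\frac{\sigma^2}{\rho^2\epsilon}\Big\}+\kappa^2\Big)\log\frac{2M_0}\epsilon\Big).$$

**Corollary 1.3.** *In Theorem 1, $E f(\tilde x^{(j)})-f(x^*)\le L(\theta_0^{\,j}M_0+\Phi)+G^2/(2L)$.*

## Proofs for the Convergence Analysis

We begin with the three-point inequality.

**Lemma 2.** *For any $x$ and $v$, put $x^+=\mathcal H_k(x-\eta v)$, $\Delta=x^+-x$, $u=x-x^*$ and $u^+=x^+-x^*$. Then*

$$(1-\tfrac\alpha2)\|u^+\|^2\le\|u\|^2-2\eta\langle v,u\rangle-2\eta\langle v,\Delta\rangle-\|\Delta\|^2.$$

*Proof.* Let $p=-\eta v-\Delta$ be the part of $x-\eta v$ that is discarded. Since $u=u^+-\Delta$, the right side equals $\|u^+\|^2+2\langle p,u^+\rangle$.

Put $\tau=\|p\|_\infty$ and $S=\operatorname{supp}(x^*)$. Outside $S$, the vectors $p$ and $u^+$ have disjoint supports, and $u^+$ has at least $k-k^*$ entries of magnitude at least $\tau$. Hence

$$2|\langle p,u^+\rangle|\le2\sqrt{k^*}\,\tau\|\pi_Su^+\|\le\frac\alpha2\Big((k-k^*)\tau^2+\|\pi_Su^+\|^2\Big)\le\frac\alpha2\|u^+\|^2.\qquad\blacksquare$$

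### Proof of Theorem 1

Put $a=\eta\rho$ and $\nu=17\eta^2L^2$. The step size conditions give

$$\alpha\le a\le\tfrac1{32},\qquad \eta^2L^2\le\tfrac a{32},\qquad a-\nu\ge\tfrac{15}{32}a.$$

Fix an epoch $j$ with $M_j<\infty$, and write

$$u_t=x_t-x^*,\qquad\Delta_t=x_{t+1}-x_t,\qquad r_t=E\|u_t\|^2,\qquad w=\nabla f(x^*)+\mu-\nabla f(x_0).$$

Both $u_t$ and $\Delta_t$ are $2k$-sparse. Given $x_0$, the sampling error $\mu-\nabla f(x_0)$ has mean zero. It vanishes if $B=n$, and otherwise its variance is at most $\frac{n-B}{n-1}\frac{\sigma^2}B$. Therefore $E|w|_{2k}^2\le W:=(G+\sigma_B)^2$.

**One step.** Split the update into four terms:

$$v_t=[\nabla f_{I_t}(x_t)-\nabla f_{I_t}(x^*)]-[\nabla f_{I_t}(x_0)-\nabla f_{I_t}(x^*)]+[\nabla f(x_0)-\nabla f(x^*)]+w. \tag{4}$$

Averaging over $I_t$ cancels the middle two. Adding the lower bounds of Assumption 1 at $(x_t,x^*)$ and $(x^*,x_t)$ then gives

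$$E\langle v_t,u_t\rangle\ge\rho r_t+E\langle w,u_t\rangle.$$

By Assumption 2, the three brackets in (4) have $|\cdot|_{2k}$-norm at most $\sqrt2L\|u_t\|$, $\sqrt2L\|u_0\|$ and $\sqrt2L\|u_0\|$. The square of a sum of four numbers is at most four times the sum of their squares. So, for any $c\ge0$,

$$-2\eta\langle v_t+cw,\Delta_t\rangle-\|\Delta_t\|^2\le\eta^2|v_t+cw|_{2k}^2\le\tfrac a4\|u_t\|^2+16\eta^2L^2\|u_0\|^2+4\eta^2(1+c)^2|w|_{2k}^2.$$

Substituting the last two displays into Lemma 2 yields

$$(1-\tfrac a2)\,r_{t+1}\le(1-\tfrac{7a}4)\,r_t+16\eta^2L^2r_0+4\eta^2(1+c)^2W-2\eta E\langle w,u_t-c\Delta_t\rangle. \tag{5}$$

The two parts of the theorem are two choices of $c$.

**Part (a): $c=0$.** By Young's inequality, the last term of (5) is at most $\frac a4r_t+4aW/\rho^2$. The terms in $W$ then total $4a(1+a)W/\rho^2\le\frac{11}{24}a\Phi$, so

$$(1-\tfrac a2)\,r_{t+1}\le(1-\tfrac{3a}2)\,r_t+16\eta^2L^2r_0+\tfrac{11}{24}a\Phi. \tag{6}$$

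Divide by $1-\frac a2\ge\frac{63}{64}$. Since $1-\frac{3a}2\le(1-a)(1-\frac a2)$, $16\cdot\frac{64}{63}<17$ and $\frac{11}{24}\cdot\frac{64}{63}<\frac{15}{32}$, we obtain

$$r_{t+1}-\Phi\le(1-a)(r_t-\Phi)+\nu(r_0-\Phi). \tag{7}$$

By induction on $t$,

$$r_t-\Phi\le\Big[\frac\nu a+\Big(1-\frac\nu a\Big)(1-a)^t\Big](r_0-\Phi).$$

Both options satisfy $E(1-a)^N\le1/(1+ma)$. At $t=N$, the bracket therefore has mean $\vartheta\in[0,\theta_0]$, the same in every epoch. Thus $M_{j+1}-\Phi\le\vartheta(M_j-\Phi)$, and iterating proves (a).

**Part (b): $c=m$.** Part (a) shows that $(r_t)$ is bounded, and hence so is $D_t=E\langle w,u_t\rangle$. Now $E[w\mid x_0]=0$, so $D_0=0$. By (3), the last term of (5) averages to zero at $t=N$.

Also, $4\eta^2(m+1)^2W=\frac49a\Phi\le\frac{11}{24}a\Phi$ for the present $\Phi$. Hence (6), and with it (7), holds with $Er_N$ and $Er_{N+1}$ in place of $r_t$ and $r_{t+1}$. Here $Er_N=M_{j+1}$, and (3) gives $Er_{N+1}=M_{j+1}+(M_{j+1}-M_j)/m$. So (7) becomes

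$$(1+ma)(M_{j+1}-\Phi)\le(1+m\nu)(M_j-\Phi),$$

and iterating proves (b). $\blacksquare$

**Remark 2.** Assumption 2 can be dropped at the price of one more residual term. Replace (4) by $v_t=[\nabla f(x_t)-\nabla f(x^*)]+\zeta_t-\zeta_t'+w$, where the mini-batch errors $\zeta_t,\zeta'_t$ at $x_t,x_0$ have second moments at most $\sigma^2/b$. The bracket is bounded as before, by the argument after Assumption 2 applied to $f$. In (5), the term $16\eta^2L^2r_0$ becomes $8\eta^2\sigma^2/b$. The same proof with $\nu=0$ gives both parts with $\Phi$ increased by $9\eta\sigma^2/(\rho b)$.

### Proofs of the corollaries

*Corollary 1.1.* Put $\lambda=\eta^2L^2$ and $h=(4\rho L+8L^2)\eta^2\le12\lambda$, so that $20\lambda+h\le a$. Since $\alpha\le\min\{1/m,a\}\le1$,

$$2\beta\ge(1/m-\alpha)+2a-h\ge1/m+a-h.$$

Consequently

$$1-\theta=\frac{a-20\lambda-h}{2\beta}\le\frac{a-20\lambda-h}{1/m+a-h}\le\frac{a-20\lambda}{1/m+a}\le1-\theta_0.$$

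By Remark 1 we may take the smaller of the two residuals. Finally, $(1-\theta)\beta\le a/2$ gives $\gamma\ge8\eta/\rho$. $\blacksquare$

*Corollary 1.2.* In part (a), $\Phi\le18G^2/\rho^2+\epsilon/2$ and $(1-\theta_0)^{-1}=\frac{32}{15}(1+32\kappa^2/B)$. It suffices to run $\lceil(1-\theta_0)^{-1}\log(2M_0/\epsilon)\rceil$ epochs, each costing $3B$ calls on average. $\blacksquare$

*Corollary 1.3.* For $k$-sparse $x$ and $u=x-x^*$, Assumption 1 gives $f(x)-f(x^*)\le G\|u\|+\frac L2\|u\|^2\le L\|u\|^2+G^2/(2L)$. Apply Theorem 1. $\blacksquare$

## Counterexamples

All examples use Option I, $k^*=1$ and $d>s$. In numerical statements, unless specified otherwise,

$$\rho=1,\qquad L=3,\qquad\eta=\tfrac1{288},\qquad b=1,\qquad k=1+5184^2.$$

Then $\alpha=1/2592$. The published parameter conditions hold for every $B\le2592$, and they give $0<\theta<1$ and $\gamma=1/3$.

**Example 1 (the noise coefficient).** Let $n=2B$ and

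$$f_z(x)=\frac\rho2\|x-e_2\|^2+\frac{L-\rho}2([x]_2-1)^2+\xi_z[x]_1,$$

where half of the $\xi_z$ equal $\sigma>0$ and half equal $-\sigma$. Assumptions 1 and 2 hold, and $x^*=e_2$ solves (1). Start at $x^*$.

Only the first coordinate moves, so thresholding has no effect. With $a=\eta\rho$ and $\bar\xi$ the batch mean of the $\xi_z$,

$$[x_N]_1=(1-a)^N[x_0]_1-\big(1-(1-a)^N\big)\bar\xi/\rho.$$

Here $\bar\xi$ is centered and independent of $(N,x_0)$, and $E\bar\xi^2=\frac{n-B}{n-1}\frac{\sigma^2}B\ge\sigma_B^2/2$. Put $q=ma/(1+ma)$. Jensen's inequality and (3) give

$$M_{j+1}\ge(1-q)^2M_j+\frac{q^2\sigma_B^2}{2\rho^2}. \tag{8}$$

For $B=2592$ we have $q=0.9$, so $M_j\ge0.405\,\sigma_B^2$ for all $j\ge1$. Inequality (2) asserts $M_j\le\sigma_B^2/3$, so **the published claim is false**. In LTZB's outline, the inner product of the batch error with $x_t-x^*$ is dropped on the way to their inequality (4). Its mean need not vanish, because $x_t$ depends on the batch.

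For general admissible parameters, (8) gives

$$\liminf_{j\to\infty}M_j\ge\frac q{2-q}\cdot\frac{\sigma_B^2}{2\rho^2}\ge\frac{\min\{1,m\eta\rho\}}{8\rho^2}\,\sigma_B^2.$$

Thus $\Gamma$ is optimal up to a constant factor when $m\eta\rho\ge1$, and also when $m$ is bounded.

Reading $x^*$ as a best $k^*$-sparse point does not rescue (2). In the numerical example, set every $\xi_z=1$. Then $e_2$ is the best 1-sparse point, $\sigma=0$ and $G=1$, but $M_1\ge q^2=0.81>2\gamma G^2$.

Each remaining example has $B=n$ and $G=0$, so (2) asserts $M_j\le\theta^jM_0$. Each violates just one of the three added hypotheses.

**Example 2 (the lower bound on $\eta$).** Let $n=1$, $x^*=e_1$, $y=k^{-1/2}(e_2+\dots+e_{k+1})$, and

$$f(x)=\tfrac12\|x-e_1\|^2+\tfrac12\langle x-e_1,e_1+y\rangle^2.$$

The Hessian has eigenvalues $1$ and $3$, and $\nabla f(y/2)=-\frac32e_1$. If $\eta\le\alpha/7$, then $\frac32\eta<\frac1{2\sqrt k}$, so thresholding undoes every step taken from $y/2$. Starting there gives $M_j=M_0>0$ for all $j$. The condition $\eta\ge\alpha/\rho$ is therefore necessary up to a factor of $7$.

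**Example 3 (smoothness of the individual losses).** Let $n=B=2$, and keep the average $f$ and minimizer $x^*=e_2$ from the start of Example 1. Choose the two losses to have gradients

$$\nabla f(x)\pm\varphi([x]_1)e_1,\qquad\varphi(t)=\frac3\eta\sin\frac{\pi(1-t)}{2\eta}.$$

Assumption 1 holds with $\sigma=3/\eta$. Starting at $x^*+e_1$ gives $M_0=1$, $[x_1]_1=1-\eta$ and $[x_2]_1=(1-\eta)^2\mp3$, with equally likely signs. Hence $M_1\ge9P(N=2)=4/3>M_0$.

**Example 4 (a feasible start).** Let $n=1$, $x^*=e_1$, and

$$f(x)=\tfrac12\|x-e_1\|^2+\tfrac1s\langle\mathbf 1,x-e_1\rangle^2,$$

where $\mathbf 1$ is the all-ones vector. Assumptions 1 and 2 hold with $\rho=1$ and $L=3$ in every dimension. Start at $e_1+d^{-1/2}\mathbf 1$, so that $M_0=1$. Every entry of $v_0$ exceeds $2\sqrt d/s$, and $P(N=1)=1/4$. Hence $M_1\to\infty$ as $d\to\infty$.

## Conclusion

Linear convergence of SCSG-HT follows from a three-point inequality and a scalar recursion. The published theorem needs three further hypotheses and a different noise coefficient. With these changes, its contraction factor and a cost bound independent of the sample size both survive. We leave open whether the factor $(m+1)^2$ in $\Gamma$ can be reduced to order $m$, which would match Example 1 for every epoch length.
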